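# The Largest Minimax Redundancy of a Log-Concave Location Family on the Line, With Bounds for Regression and Higher Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liang and Barron found the exact minimax strategy, under Kullback–Leibler loss, for predicting or coding $n$ observations from a location family after $m$ have been seen. We determine how large the minimax value can be when the errors are independent with a common log-concave density on the line. For all $m,n\ge1$ it is at most $\log(1+n/m)$, with equality if and only if the errors are one-sided exponential. For every $s<0$ the bound fails among $s$-concave densities. For regression with $d$ parameters, a replicated design, and independent log-concave errors, the largest value is $d\log(1+n/m)$. For independent, identically distributed log-concave errors in $\mathbb R^d$ whose coordinates may be dependent, we prove this bound up to an additive term $d\log(4/e)$, and also up to a factor $2.16$, but not exactly.**

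***Index Terms*—Kullback–Leibler divergence, log-concavity, majorization, minimax risk, minimum description length (MDL), predictive density estimation, Rogers–Shephard inequality, universal coding.**

## I. Introduction

Let $Y_i=\theta+Z_i$, where $\theta\in\mathbb R^d$ is unknown and the errors are independent with a known density $f$. After seeing $Y=(Y_1,\ldots,Y_m)$, we are to assign a distribution to $\tilde Y=(Y_{m+1},\ldots,Y_N)$. Throughout, $m,n\ge1$, $N=m+n$, and logarithms are natural. The minimax risk, or minimax conditional redundancy, is

$$R_{m,n}=\inf_Q\sup_\theta\ \mathbb E_{Y|\theta}\,D(P_{\tilde Y|Y,\theta}\|Q_{\tilde Y|Y}).\tag{1}$$

Liang and Barron [1] proved that the generalized Bayes strategy for the uniform prior achieves (1). Their strategy therefore cannot be improved in the minimax sense. What remains is the size of the optimal risk, which is given by an integral that can seldom be evaluated.

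Normal errors give $(d/2)\log(1+n/m)$. The first two examples in [1], the shifted exponential family and the uniform scale family, both give $\log(1+n/m)$. We show that these examples are extremal. Our main result is that for every log-concave $f$ on the line,

$$R_{m,n}\le\log(1+n/m),\tag{2}$$

and that equality for a single pair $(m,n)$ forces $f$ to be exponential.

### A. Density Estimation

In smooth $d$-parameter families, the risk of predicting one observation is asymptotically $d/(2m)$. The next term is studied in [2], [3]. When the density has jumps, information about a location parameter accumulates twice as fast [4]. These results fix the family and let the sample size grow.

Inequality (2) holds at every sample size and uniformly over the class, with no assumption on smoothness or Fisher information. It says that the posterior entropy of $\theta$ after $m$ observations, plus $\log m$, is nondecreasing in $m$. A finite-sample monotonicity in the opposite direction is known for squared error: Kagan, Yu, Barron, and Madiman [5] showed that $m$ times the variance of the Pitman estimator is nonincreasing.

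### B. Data Compression and Entropy Inequalities

In terms of the differential entropy $h$, the redundancy is

$$R_{m,n}=h(Z_{m+1}-Z_1,\ldots,Z_N-Z_1\mid Z_2-Z_1,\ldots,Z_m-Z_1)-n\,h(Z_1).\tag{3}$$

For $m=n=1$, (2) is thus the one-dimensional case of the entropic Rogers–Shephard inequality $h(Z_2-Z_1)\le h(Z_1)+d\log2$. That problem was raised by Madiman and Kontoyiannis [6], and Rényi versions were proved by Melbourne and Tkocz [7]. The recent papers [8], [9] treat higher order and weighted differences, also in higher dimensions. They are the closest earlier work, and we claim no novelty for $m=1$.

A bound for $m=1$ controls the cumulative sums $R_{1,1}+\cdots+R_{n,1}$. It does not give the sharp bound on the individual terms, which is what (2) provides.

Our proof compares regression designs that differ by averaging two rows. This use of majorization goes back to Proschan [10], and Yu [11] proved a majorization inequality for the entropy of weighted sums of log-concave variables. The object here is the entropy of the vector of residuals, and the errors need not be symmetric.

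### C. Minimum Description Length

In normal regression, the penalty in the exact MDL criterion of [1] is half the logarithm of a ratio of information determinants, and it equals the minimax redundancy. When a design with $d$ parameters has been run $m$ times and is run $n$ more times, this is $(d/2)\log(1+n/m)$. We show that independent log-concave errors can at most double the redundancy, and that exponential errors double it for every such design. For arbitrary designs of full rank, with jointly log-concave errors, we express the redundancy through Hellinger affinities to within $d\log(4/e)$.

Section II writes the minimax risk as a difference of posterior entropies. Section III proves (2) and its scale version. Section IV treats regression, and Section V treats dependent errors. Section VI states what is left open. The Appendix settles the case of equality.

## II. Minimax Risk and Posterior Entropy

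We use Prékopa's theorem [12]: integrating out some variables of a log-concave function leaves a log-concave function. In particular, full-rank linear images of log-concave vectors are log-concave. Log-concave densities have exponentially decaying tails, so all their moments and their entropies are finite.

Consider the linear model

$$Y=X\theta+Z,$$

where $X$ has $d$ columns and rank $d$, and the vector $Z$ has a log-concave density. Choose a matrix $L$ with $LX=I$, and a matrix $M$ of full row rank whose kernel is the column space of $X$. Put $W=LZ$ and $U=MZ$. Thus $W$ is the error of the estimator $LY$, and $U=MY$ is a vector of residuals, possibly empty.

*Definition 1:* The *posterior entropy* of the design $X$ is $H(X)=h(W\mid U)$.

Under the uniform prior, the posterior density $\pi(\theta|y)$ is the density of $Ly-W$ given $U=My$. Hence, for every $\theta$,

$$H(X)=-\mathbb E_{Y|\theta}\log\pi(\theta|Y).$$

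So $H(X)$ does not depend on the choice of $L$ and $M$, and it is unchanged by invertible linear transformations of the data. It is also unchanged by adding a zero row whose error is independent of the others. For $c>0$,

$$H(cX)=H(X)-d\log c.\tag{4}$$

*Proposition 1:* Suppose that the past and future errors are jointly log-concave and that the past design has rank $d$. Then the minimax risk is

$$R=H(X_{\rm past})-H(X_{\rm all}),\tag{5}$$

where $X_{\rm all}$ consists of the past and the future rows.

*Proof:* By [1, Theorem 4], if the past design has rank $d$ and the errors have finite second moments, the uniform prior predictive density $q^*$ has constant risk and is minimax. Bayes' rule gives

$$\frac{p(\tilde y|y,\theta)}{q^*(\tilde y|y)}=\frac{\pi(\theta|y,\tilde y)}{\pi(\theta|y)}.$$

Take expected logarithms. ∎

For a location family, write $H_j$ for the posterior entropy after $j$ observations. Then $R_{m,n}=H_m-H_N$. Taking $W=Z_1$ and $U=(Z_i-Z_1)_{2\le i\le j}$ gives (3).

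### A. Examples

- *Normal errors:* Here $H(X)$ is a constant minus $\frac12\log|X^tX|$.

- *Exponential errors:* Let $f(z)=e^{-z}1_{\{z>0\}}$, and let $x$ be a single column with nonnegative entries. The posterior is a reflected exponential with rate $\sum_i x_i$, so

$$H(x)=1-\log\sum_i x_i.\tag{6}$$

  In particular, $R_{m,n}=\log(1+n/m)$. We call a density *exponential* if it is obtained from this $f$ by a shift, a change of scale, and possibly a reflection.

- *Uniform errors:* For errors uniform on $(0,1)$, the posterior is uniform on an interval whose length is one minus the sample range. For $j\ge2$ this length has the ${\rm Beta}(2,j-1)$ distribution. Hence $R_{m,n}=\sum_{j=m+1}^N1/j$.

## III. Extremal Location and Scale Families

The first lemma says that a mixture of symmetric unimodal densities has least entropy when their centers coincide. Its first assertion is a standard rearrangement fact; see [13] for related inequalities.

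*Lemma 1 (Centering):* Let $A$ and $T$ be real random variables. Suppose that, given $T$, the variable $A$ has an even density that is nonincreasing on $(0,\infty)$. Let $p_\lambda$ be the density of $A+\lambda T$, and assume that its entropy is finite. Then $h(p_0)\le h(p_1)$. If $p_1$ is log-concave, then $h(p_\lambda)\le h(p_1)$ for all $|\lambda|\le1$.

*Proof:* For $r>0$ put

$$F_\lambda(r)=\int(p_\lambda-r)_+=\sup_C\big[P(A+\lambda T\in C)-r|C|\big],$$

where the supremum is over sets of finite Lebesgue measure. For $\lambda=1$ it is attained at $C=\{p_1>r\}$. Write $|C|=2w$.

Given $T$, no set of measure $2w$ has more probability under the law of $A$ than $[-w,w]$. Therefore $F_1(r)\le F_0(r)$.

If $p_1$ is log-concave, then $C$ is empty or an interval, say with center $c$. The conditional probability $P(|A+t|\le w\mid T)$ is an even function of $t$ that is nonincreasing in $|t|$. Hence

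$$P(|A+T-c|\le w)\le P(|A+\lambda T-\lambda c|\le w),$$

and so $F_1(r)\le F_\lambda(r)$.

Finally, we use the identity

$$x\log x-x=\int_0^\infty\big[(x-r)_+-x1_{\{r<1\}}\big]\frac{dr}r.$$

The integral of the absolute value of the integrand is at most $x|\log x|+x$. Fubini's theorem therefore gives

$$h(p_1)-h(p_\lambda)=\int_0^\infty\big[F_\lambda(r)-F_1(r)\big]\frac{dr}r,\tag{7}$$

which proves both assertions. ∎

Our errors need not be symmetric. The symmetry required by Lemma 1 comes from exchanging two of them.

*Lemma 2 (Averaging Two Rows):* Let the errors be independent and log-concave, and let $Z_1$ and $Z_2$ have the same density $f$. Let $X_\lambda$ have first two rows $(\bar x\pm\lambda\delta)^t$, and let its other rows be fixed. If $X_0$ has rank $d$, then

$$H(X_\lambda)\ge H(X_1),\qquad|\lambda|\le1.$$

*Proof:* Put $A=(Z_1-Z_2)/2$ and $B=(Z_1+Z_2)/2$. Replace $Y_1$ and $Y_2$ by

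$$\frac{Y_1-Y_2}2=\lambda\delta^t\theta+A,\qquad\frac{Y_1+Y_2}2=\bar x^t\theta+B.$$

Call the second of these, together with $Y_3,Y_4,\ldots$, the reduced sample. Its design has rank $d$ and does not depend on $\lambda$. Let $W$ and $V$ be an estimation error and a residual vector for the reduced sample, as in Section II. Both are functions of $(B,Z_3,Z_4,\ldots)$.

Put $T=-\delta^tW$. For the full sample we may use the same $W$, with residual vector $(V,A+\lambda T)$. The map $(W,V,A)\mapsto(W,V,A+\lambda T)$ has unit Jacobian. Thus

$$H(X_\lambda)=h(W,V,A)-h(V)-h(A+\lambda T\mid V).\tag{8}$$

Given $(B,Z_3,Z_4,\ldots)$, the density of $A$ is proportional to

$$g_B(a)=f(B+a)f(B-a).\tag{9}$$

This function is even and log-concave, so it is nonincreasing for $a>0$. Evenness and monotonicity are preserved by mixing, so they also hold for the density of $A$ given $(T,V)$. Moreover, $(A+\lambda T,V)$ is log-concave, so the density of $A+\lambda T$ given $V$ is log-concave.

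Apply Lemma 1 for each value of $V$, and substitute in (8). ∎

Recall that $x$ is *majorized* by $y$ if the two vectors have the same sum and, for each $k$, the $k$ largest entries of $x$ sum to no more than those of $y$. In that case $x$ can be reached from $y$ in finitely many steps, each of which replaces two entries $\bar x\pm\delta$ by $\bar x\pm\lambda\delta$ with $|\lambda|\le1$ [14, Lemma 2.B.1]. For single columns with nonnegative entries and positive sum, the rank condition of Lemma 2 holds at every step. So, for independent errors with a common log-concave density,

$$H(x)\ge H(y)\quad\text{whenever $x$ is majorized by $y$.}\tag{10}$$

*Theorem 1:* For a location family with independent errors having a common log-concave density $f$ on the line,

$$R_{m,n}\le\log(1+n/m)$$

for all $m,n\ge1$. If $f$ is exponential, equality holds for all $m,n$. Otherwise the inequality is strict for all $m,n$.

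*Proof:* Let $y$ consist of $m$ ones and $n$ zeros, and let $x$ have $N$ entries equal to $m/N$. Then $H(y)=H_m$, and (4) gives $H(x)=H_N+\log(N/m)$. Since $x$ is majorized by $y$, (10) gives $H_m-H_N\le\log(N/m)$.

Equality for exponential errors follows from (6). The converse is proved in the Appendix. ∎

*Corollary 1:* Consider the scale family $Y_i=Z_i/\theta$, $\theta\ne0$, with independent and identically distributed $Z_i$. Suppose that $Z_1$ is positive or symmetric, and that $\log|Z_1|$ has a log-concave density. Then the minimax risk is at most $\log(1+n/m)$. Equality holds if and only if $|Z_1|$ is distributed as a positive multiple of a nonzero power of a uniform variable on $(0,1)$.

*Proof:* In the positive case, the sign of $Y_1$ determines all later signs. In the symmetric case, the signs are fair coin tosses independent of the magnitudes, whatever $\theta$ is. In both cases the problem is equivalent to the location problem for $\log|Y_i|$. ∎

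The corollary covers the gamma, Weibull, and lognormal laws and all symmetric log-concave densities. The uniform scale family of [1] attains the bound.

The usual weakening of log-concavity is $s$-concavity with $s<0$, which asks that $f^s$ be convex. It does not suffice for Theorem 1.

*Proposition 2:* For every $s<0$ and all $m,n\ge1$, there is an $s$-concave density with finite variance for which $R_{m,n}>\log(1+n/m)$.

*Proof:* Take $f(z)=(1+\epsilon z)^{-1-1/\epsilon}$ on $(0,\infty)$. For small $\epsilon>0$ it is $s$-concave and has finite variance. Let $W_j=\min_{i\le j}Z_i$, and let $U_j$ be the vector of differences $Z_i-Z_1$. The variable $\log(1+\epsilon W_j)$ is exponential with mean $\epsilon/j$, so

$$h(W_j)=1-\log j+\epsilon/j.$$

Since $W_j-Z_1$ is a function of $U_j$, we have $H_j=h(W_j)-I(W_j;U_j)$.

Let $f_0$ be the exponential density on $(0,\infty)$ with the same mean $1/(1-\epsilon)$ as $f$. Under $f_0$, the variables $W_j$ and $U_j$ are independent. Therefore

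$$0\le I(W_j;U_j)\le jD(f\|f_0)=j\,[-\log(1-\epsilon)-\epsilon].$$

The entropies $H_j$ are thus finite, and the proof of Proposition 1 applies. It gives

$$R_{m,n}\ge\log\frac Nm+\epsilon\Big(\frac1m-\frac1N\Big)-m\,[-\log(1-\epsilon)-\epsilon].$$

The last bracket is $O(\epsilon^2)$. ∎

## IV. Extremal Errors for Regression

Let $x_1,\ldots,x_K$ span $\mathbb R^d$. The $j$th run of the experiment produces

$$Y_{jk}=x_k^t\theta+Z_{jk},\qquad k=1,\ldots,K.$$

All the errors are independent, and $Z_{jk}$ has a log-concave density $f_k$ that does not depend on $j$. Location families in $\mathbb R^d$ with independent coordinates are the special case in which the $x_k$ are the coordinate vectors.

*Theorem 2:* In this model, the minimax risk for predicting $n$ runs after $m$ runs is at most $d\log(1+n/m)$. For every such design, equality holds when all the $f_k$ are exponential.

*Proof:* Consider designs with $NK$ rows $c_{jk}x_k^t$, where for each $k$ the weights $c_{1k},\ldots,c_{Nk}$ are nonnegative and sum to $m$. Every such design has rank $d$.

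Start with $m$ ones and $n$ zeros for each $k$. The posterior entropy is then $H_m$, its value after $m$ runs. For one $k$ at a time, use the steps described before (10) to make all the weights equal to $m/N$. Each step involves two rows with the same error density, so by Lemma 2 the posterior entropy does not decrease. By (4), its final value is $H_N+d\log(N/m)$. The bound follows from (5).

For exponential errors, shift each $f_k$ so that its support has endpoint zero. After $j$ runs, the minima over the runs are sufficient, with maxima in place of minima for reflected densities. Their errors are independent and distributed as $Z_{1k}/j$. Hence $H_j=H_1-d\log j$. ∎

With a single regressor, the design need not be replicated.

*Theorem 3:* Let $Y_i=x_i\theta+Z_i$ with all $x_i>0$, and with independent errors having a common log-concave density. If no future $x_i$ exceeds any past $x_i$, then

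$$R\le\log\frac{x_1+\cdots+x_N}{x_1+\cdots+x_m},$$

with equality for exponential errors.

*Proof:* Normalize $(x_1,\ldots,x_N)$ and $(x_1,\ldots,x_m,0,\ldots,0)$ to have sum one. The $m$ largest entries of the first vector are the past ones, so it is majorized by the second. Apply (10), (4), and (5). Equality follows from (6). ∎

*Remark:* Some restriction on the future design is needed. Let the $m\ge2$ past values equal $1$, and let there be one future value $\tilde x$. Exponential errors give $\log(1+\tilde x/m)$, while normal errors give $\frac12\log(1+\tilde x^2/m)$. The latter is larger when $\tilde x>2m/(m-1)$.

The comparison behind Theorem 2 also applies to unconditional redundancy, for arbitrary sets of mean vectors. Suppose each run is $\theta+Z_j$ with $\theta\in\Theta\subset\mathbb R^K$, and with the errors of Theorem 2. Let

$$C_j(\Theta)=\inf_Q\sup_{\theta\in\Theta}D(P_\theta^j\|Q)$$

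be the minimax redundancy of $j$ runs.

*Proposition 3:* For every nonempty Borel set $\Theta$, we have $C_N(\Theta)\le C_m\big((N/m)\Theta\big)$.

*Proof:* The minimax redundancy is the supremum of the mutual information over priors [15]. By lower semicontinuity, priors with finite support suffice. Fix such a prior, and consider observations $c_{jk}\theta_k+Z_{jk}$. For each $k$, start with $m$ weights equal to $N/m$ and $n$ equal to zero.

Select two weights $\bar c\pm\delta$ belonging to the same $k$, and change them to $\bar c\pm\lambda\delta$. Define $A$ as in Lemma 2, and now let $V$ be the whole reduced sample. The mutual information is

$$h(A+\lambda\delta\theta_k\mid V)$$

plus a term that does not depend on $\lambda$. Given $(\theta,V)$, the density of $A$ has the form (9). All the densities involved are finite mixtures of log-concave ones. By the first assertion of Lemma 1, replacing both weights by $\bar c$ does not increase the information.

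Repeatedly averaging the largest and smallest weights for each $k$ makes all the weights converge to $1$. For a finite prior, the information is continuous in the weights, because translation is continuous in $L^1$. Take the limit and then the supremum over priors. ∎

## V. Dependent Errors

We return to the general model of Section II, in which the error vector has an arbitrary log-concave density $p$. Define

$$J(X)=\log\int_{\mathbb R^d}\left[\int\sqrt{p(z)p(z+Xt)}\,dz\right]dt.$$

The bracket is the Hellinger affinity between two parameter values that differ by $t$. For independent observations it is a product of one-observation affinities.

The upper bound in (11) below is of the type used by Haussler and Opper [16]. The lower bound uses a conditional version of a known concavity property of the integrals $\int p^a$; see [17], [18].

*Theorem 4:* For log-concave $p$ and every design of rank $d$,

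$$J(X)-d\log(4/e)\le H(X)\le J(X).\tag{11}$$

Both bounds are attained in every dimension. Consequently, under the assumptions of Proposition 1,

$$\big|R-[J(X_{\rm past})-J(X_{\rm all})]\big|\le d\log(4/e).$$

*Proof:* Let $G(w,u)=e^{-\phi(w,u)}$ be the density of $(W,U)$, so that $\phi$ is convex. For $k>0$ put

$$\Lambda(k)=\log\int\left(\int G(w,u)^{1/k}\,dw\right)^kdu.$$

The outer integral is omitted if $U$ is empty. Since $G$ decays exponentially, $\Lambda$ is finite. Clearly $\Lambda(1)=0$. Shifting $Z$ by $Xt$ shifts $W$ by $t$ and fixes $U$, so $\Lambda(2)=J(X)$.

Let $G_u$ be the density of $W$ given $U=u$. Two applications of Jensen's inequality give

$$\Lambda(k)=\log\mathbb E\Big(\int G_U^{1/k}\Big)^k\ge\log\mathbb E\,e^{(k-1)h(G_U)}\ge(k-1)H(X).\tag{12}$$

At $k=2$ this is the upper bound in (11).

Next we show that $\Lambda(k)-dk\log k$ is concave. The perspective function $a\phi(s/a,v/a)$ is jointly convex in $(a,s,v)$ for $a>0$. By Prékopa's theorem,

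$$\chi(a,v)=\log\int e^{-a\phi(s/a,v/a)}\,ds$$

is concave. Taking a perspective once more shows that

$$k\chi(1/k,u/k)=k\log\int G(w,u)^{1/k}\,dw-dk\log k$$

is jointly concave in $(k,u)$. Exponentiate and integrate over $u$. A second application of Prékopa's theorem gives the claimed concavity.

For $0<k<1$, compare the slopes of this concave function on $[k,1]$ and $[1,2]$, and use (12):

$$J(X)-2d\log2\le\frac{dk\log k-\Lambda(k)}{1-k}\le H(X)+\frac{dk\log k}{1-k}.$$

As $k\uparrow1$, the right side tends to $H(X)-d$. This is the lower bound.

Finally, take $X=I$. The uniform density on a convex body has $H=J$. Independent standard exponential coordinates have $H=d$ and $J=d\log4$. ∎

*Theorem 5:* For a location family with independent errors having a common log-concave density $f$ on $\mathbb R^d$, and for all $m,n\ge1$,

$$R_{m,n}\le d\log(1+n/m)+d\log(4/e)\tag{13}$$

and

$$R_{m,n}\le2\gamma\,d\log(1+n/m),\qquad\gamma=\log(8/e)<1.08.\tag{14}$$

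*Proof:* Put $\psi(t)=-\log\int\sqrt{f(z)f(z+t)}\,dz$. This function is convex by Prékopa's theorem, and $\psi(0)=0$. Hence $N\psi(t)\le m\psi(Nt/m)$. For $j$ observations we have $J_j=\log\int e^{-j\psi}$, so a change of variables gives

$$J_m-J_N\le d\log(N/m).$$

Theorem 4 now gives (13).

For (14), note that $R_{j,1}$ is nonincreasing in $j$, since a strategy may ignore an observation. With $j=\lceil m/2\rceil$, (13) gives

$$(m+1-j)R_{m,1}\le H_j-H_{m+1}\le d\log\frac{m+1}j+d\log\frac4e.$$

Write $\ell=\log(1+1/m)$, so that $(m+1)\ell\ge1$. For odd $m$ we obtain

$$R_{m,1}\le\frac{2\gamma d}{m+1}\le2\gamma d\,\ell.$$

For even $m$, using also $\gamma>1$, we obtain

$$R_{m,1}\le\frac{2d(\gamma+\ell)}{m+2}\le2\gamma d\,\ell.$$

Summing these bounds in $R_{m,n}=\sum_{i=m}^{N-1}R_{i,1}$ proves (14). ∎

Independent exponential coordinates give $d\log(1+n/m)$. So the supremum of $R_{m,n}$ over all log-concave densities on $\mathbb R^d$ lies between $1$ and $2.16$ times this value. By (13), the ratio tends to $1$ as $n/m\to\infty$, uniformly in $d$.

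## VI. Discussion and Conclusion

For log-concave location families on the line, and for replicated regression with independent log-concave errors, the minimax redundancy is at most twice its normal value at every sample size. Exponential errors attain this factor.

We have not proved the exact bound $d\log(1+n/m)$ for dependent coordinates. The function (9) is still even and log-concave in $\mathbb R^d$, but its level sets change shape with $B$. The proof of Lemma 1 uses the fact that on the line they are all centered intervals. We know of no log-concave density that violates the exact bound.

Families with both location and scale unknown are not treated here. Their residuals are ratios rather than linear functions of the errors, so the averaging of rows does not apply as it stands.

## Appendix

We prove that equality in Theorem 1 forces $f$ to be exponential. Let $(\alpha,\beta)$ be the interior of the support of $f$.

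Suppose $R_{m,n}=\log(N/m)$. Order the column of $m$ ones and $n$ zeros as

$$y=(1,0,1,\ldots,1,0,\ldots,0),$$

and let $y'$ be obtained by replacing its first two entries by $\frac12,\frac12$. The constant column with entries $m/N$ is majorized by $y'$, which is majorized by $y$. By (10) and the assumed equality, $H(y')=H(y)$.

Discard the other zero rows. In the proof of Lemma 2 we may then take

$$W=2B,\qquad T=-B,\qquad V=(Z_i-2B)_{3\le i\le m+1}.$$

Given $V=v$, the variable $B$ has a log-concave density. Let $I_v\subset(\alpha,\beta)$ be the interior of its support.

By (7) and (8), for almost every $v$ the functions $F_0$ and $F_1$ of Lemma 1, computed given $V=v$, agree almost everywhere. They are continuous, so they agree everywhere. Call such a $v$ *good*, and fix one.

For $w>0$, the largest mass that $p_\lambda$ gives to a set of measure $2w$ is

$$\inf_{r>0}\,[F_\lambda(r)+2wr].$$

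This mass is therefore the same for $p_0$ and $p_1$. For $p_0$ it is attained on $[-w,w]$. For the log-concave density $p_1$ it is attained on some interval $[c-w,c+w]$. Hence

$$P(|A-B-c|\le w\mid V=v)=P(|A|\le w\mid V=v).$$

Given also $B=b$, the right side minus the left side is a positive multiple of

$$\int_0^{|b+c|}\big[g_b(w-s)-g_b(w+s)\big]\,ds.\tag{15}$$

The integrand is nonnegative. The integral is continuous in $b$, because translation is continuous in $L^2$. So (15) vanishes for every $b\in I_v$. If $b\ne-c$, the monotonicity of $g_b$ on $(0,\infty)$ then makes it constant near $w$. We have shown:

(∗) *For each good $v$ and each $w>0$, there is at most one $b\in I_v$ for which $g_b$ is not constant in a neighborhood of $w$.*

Put $\omega(b)=\min(b-\alpha,\beta-b)$. The function $\log g_b$ is finite, even, and concave on $(-\omega(b),\omega(b))$. If it is constant near a point $w\in(0,\omega(b))$, then it is constant on $[-w,w]$. Applying (∗) to all rational $w$ shows that, for all but countably many $b\in I_v$,

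$$\log f(b+a)+\log f(b-a)=2\log f(b),\qquad|a|<\omega(b).$$

By concavity, $\log f$ is then affine on $(b-\omega(b),b+\omega(b))$. Averaging over $v$, this holds for almost every $b\in(\alpha,\beta)$, since $B$ has a positive density there. These intervals cover $(\alpha,\beta)$, so $\log f$ is affine on $(\alpha,\beta)$. As $f$ is integrable, at least one endpoint is finite.

Suppose both endpoints are finite, and let $\mu=(\alpha+\beta)/2$. The interior of the support of $(B,V)$ is an open convex set that projects onto $(\alpha,\beta)$. So $\mu\in I_v$ for a set of $v$ of positive probability. Choose a good $v$ in this set, and $\epsilon>0$ with $\mu\pm\epsilon\in I_v$. Both $g_{\mu+\epsilon}$ and $g_{\mu-\epsilon}$ jump from a positive constant to zero at $w=(\beta-\alpha)/2-\epsilon$. This contradicts (∗).

Thus the support is a half-line on which $\log f$ is affine, and $f$ is exponential. ∎
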